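# A Short Proof of the Constant-Factor Approximation for Co-clustering

Claude

*Autonomous unpublished manuscript*

**Abstract:** Co-clustering asks for partitions of the rows and of the columns of a matrix that make the resulting blocks as close to constant as possible. Anagnostopoulos, Dasgupta, and Kumar proved that clustering the two sides separately, each within a factor $\alpha$, gives a $3\alpha$-approximation in every entrywise $p$-norm. They deduced a polynomial-time $48$-approximation.

We give a short proof of both statements. The first follows from one linear identity, which also yields their bound $\sqrt2\,\alpha$ for the Frobenius norm. For the second we solve the one-sided problem directly, and the only outside result we need is that linear programs can be solved in polynomial time.

**ACM Classification:** F.2.0

**AMS Classification:** 68W25

**Key words and phrases:** co-clustering, biclustering, approximation, LP rounding

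## 1 Introduction

Clustering summarizes a data set by grouping similar items and replacing each group by one representative. Often the data relate items of two kinds, such as viewers and the films they rate, and both kinds need to be grouped. A good summary then lets us predict a rating from the group of the viewer and the group of the film alone. The search for such a summary is called *co-clustering* and goes back to Hartigan [6].

In $(k,\ell)$-co-clustering, the rows of a real matrix are divided into $k$ groups and its columns into $\ell$ groups. Each block is replaced by one number, and the error is measured in an entrywise $p$-norm. Anagnostopoulos, Dasgupta, and Kumar [1] showed that this problem is NP-hard, but that it can be approximated within a factor independent of $k$, $\ell$, and $p$ by clustering rows and columns separately.

Their analysis has three parts. A block-by-block argument, with an auxiliary minimization in each block, bounds the loss from separating the two sides by $3$. A different argument improves this to $\sqrt2$ for $p=2$. Finally, the one-sided problem is reduced to $k$-median with a relaxed triangle inequality. This last part relies on an extension of the algorithm of Charikar et al. [3], which is stated in [1] without proof.

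**Main contributions** We prove the main results of [1], namely the factor $3\alpha$ and the resulting factor $48$ (Theorem 3.6 and Corollary 3.7 there), for all real matrices and all $p\ge1$. There are two simplifications.

First, we write down a good block-constant matrix explicitly: take the approximation given by the column clustering and average it over the row clusters. Its error is a linear function of the two one-sided errors. The triangle inequality then gives $3\alpha$, and the Pythagorean theorem gives $\sqrt2\,\alpha$. No individual block is examined and no auxiliary minimization is needed.

Second, we replace the appeal to a $k$-median algorithm by one lemma, proved in full, that reads $k$ centers off a fractional solution without modifying that solution. The overall factor is $24\cdot2^{1/p}\le48$.

**Related work** Puolamäki et al. [12] independently obtained the Frobenius bound, as well as the factor $(1+\sqrt2)\alpha$ for $0/1$ matrices and $p=1$. Jegelka et al. [7] extended the analysis of [1] to tensors. Averaging matrices are the usual tool for $p=2$ [4, 1, 7]. For other norms the best centers are not averages, and both [1] and [7, Section 3.3] turn to blockwise minimization. Our observation is that averaging need not be optimal: it only has to be a contraction. The identity we use is familiar in approximation theory, from Lebesgue's lemma and from error estimates for tensor-product interpolation.

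Our rounding lemma is a shortened form of known arguments. Filtering is due to Lin and Vitter [10]. Ranking candidate centers by the price of removing them, and bipartitioning a nearest-neighbor forest, come from Charikar et al. [3]. Makarychev and Vakilian [11] carry that framework out for $p$th powers, and we borrow their idea of using the side of the bipartition that holds at least half of the missing fractional mass. Both papers construct a sequence of intermediate fractional solutions, ending in half-integral rounding [3] or in random sampling [11]. We replace these stages by a single counting inequality, (3.3) below.

Other one-sided algorithms are available. Local search has a short analysis, but the known guarantee grows linearly with $p$ [5], so it does not give the theorem. The recent algorithm of Byrka et al. [2] gives better constants than ours, with a much longer proof.

## 2 Preliminaries and problem definition

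Fix $p\ge1$. For a vector or matrix $H$, let $\|H\|_p$ be the $p$-norm of the list of its entries. Thus $\|\cdot\|_2$ is the Frobenius norm. The input is a matrix $A\in\mathbb R^{m\times n}$ and positive integers $k,\ell$.

A *$(k,\ell)$-co-clustering* consists of a partition $\mathcal I$ of the rows into at most $k$ clusters and a partition $\mathcal J$ of the columns into at most $\ell$ clusters. Let $V_{\mathcal I}$ be the space of $m\times n$ matrices whose rows are equal within each cluster of $\mathcal I$. Let $W_{\mathcal J}$ be the space of those whose columns are equal within each cluster of $\mathcal J$. Then $V_{\mathcal I}\cap W_{\mathcal J}$ consists of the matrices that are constant on every block. Define

$$
\operatorname{cost}(\mathcal I)=\min_{X\in V_{\mathcal I}}\|A-X\|_p,\qquad
\operatorname{cost}(\mathcal J)=\min_{Y\in W_{\mathcal J}}\|A-Y\|_p,
$$

$$
\operatorname{cost}(\mathcal I,\mathcal J)=\min_{Z\in V_{\mathcal I}\cap W_{\mathcal J}}\|A-Z\|_p .
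$$

The co-clustering problem is to minimize $\operatorname{cost}(\mathcal I,\mathcal J)$, and we write $\mathrm{OPT}$ for the minimum. Minimizing $\operatorname{cost}(\mathcal I)$ is the *$k$-means$_p$* problem of [1] for the rows of $A$, with centers allowed anywhere in $\mathbb R^n$. Minimizing $\operatorname{cost}(\mathcal J)$ is the same problem for the columns. Splitting a cluster never raises a cost, so requiring exactly $k\le m$ and $\ell\le n$ clusters changes nothing.

Since $V_{\mathcal I}\cap W_{\mathcal J}$ is contained in both $V_{\mathcal I}$ and $W_{\mathcal J}$,

$$
\min_{\mathcal I}\operatorname{cost}(\mathcal I)\le \mathrm{OPT}
\qquad\text{and}\qquad
\min_{\mathcal J}\operatorname{cost}(\mathcal J)\le \mathrm{OPT}. \tag{2.1}
$$

The *averaging matrix* of $\mathcal I$ is the $m\times m$ matrix $P$ with $P_{ij}=1/|I|$ if $i$ and $j$ lie in the same cluster $I$, and $P_{ij}=0$ otherwise. Its rows and columns sum to $1$. Multiplying by $P$ on the left replaces each row by the mean of the rows in its cluster. Convexity of $|\cdot|^p$ gives, for every $H\in\mathbb R^{m\times n}$,

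$$
\|PH\|_p^p\le\sum_{i,j,h}P_{ij}|H_{jh}|^p=\|H\|_p^p. \tag{2.2}
$$

## 3 Algorithm

We analyze the algorithm of [1]. Section 3.1 supplies its subroutine. Sections 3.2 and 3.3 bound its error for an arbitrary subroutine, and the two theorems there do not depend on Section 3.1.

> **Algorithm 1:** `Co-cluster`$(A,k,\ell)$
>
> 1. Run an $\alpha$-approximation for $k$-means$_p$ on the rows of $A$, obtaining $\mathcal I$.
> 2. Run an $\alpha$-approximation for $\ell$-means$_p$ on the columns of $A$, obtaining $\mathcal J$.
> 3. Output $(\mathcal I,\mathcal J)$.

### 3.1 One-sided clustering

Let $d(i,j)$ be the $p$-norm distance between rows $i$ and $j$ of $A$, and let $d(i,K)=\min_{j\in K}d(i,j)$. We use the standard linear program, in which $x_{ij}$ is the extent to which row $j$ is the center for row $i$:

$$
\text{minimize }\sum_{i,j}x_{ij}\,d(i,j)^p
\quad\text{subject to}\quad
\sum_jx_{ij}=1,\quad 0\le x_{ij}\le x_{jj},\quad \sum_jx_{jj}\le k. \tag{3.1}
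$$

To round a solution, we select well-separated rows and then drop cheap ones, making sure that each dropped row has a nearest neighbor that stays. Put $c=2^{1+1/p}$.

**Lemma 3.1.** *Given a feasible solution of (3.1) with value $L^p$, one can find in polynomial time a set $K$ of at most $k$ rows with $\big(\sum_i d(i,K)^p\big)^{1/p}\le2cL$.*

*Proof.* Let $r_i=\big(\sum_jx_{ij}d(i,j)^p\big)^{1/p}$, so that $\|r\|_p=L$. Start with $S=\emptyset$ and scan the rows in nondecreasing order of $r_i$. If some $s\in S$ has $d(i,s)\le cr_i$, set $\sigma(i)=s$. Otherwise add $i$ to $S$ and set $\sigma(i)=i$. Then for all $i$ and all distinct $s,s'\in S$,

$$
d(i,\sigma(i))\le cr_i,\qquad r_{\sigma(i)}\le r_i,\qquad d(s,s')>c\max(r_s,r_{s'}). \tag{3.2}
$$

If $|S|\le k$, take $K=S$. Otherwise we must drop $t=|S|-k$ rows. For $s\in S$, let

$$
D_s=d(s,S\setminus\{s\})\qquad\text{and}\qquad q_s=(cr_s/D_s)^p .
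$$

By (3.2), $D_s>0$ and $q_s<1$. The balls $B_s=\{j:d(s,j)<D_s/2\}$ are disjoint, and Markov's inequality gives $\sum_{j\notin B_s}x_{sj}\le(2r_s/D_s)^p=q_s/2$. Hence

$$
k\ \ge\ \sum_{s\in S}\sum_{j\in B_s}x_{jj}\ \ge\ \sum_{s\in S}\sum_{j\in B_s}x_{sj}\ \ge\ |S|-\frac12\sum_{s\in S}q_s, \tag{3.3}
$$

that is, $\sum_{s\in S}q_s\ge2t$.

Properly two-color a minimum spanning tree of $S$. Each $s$ meets a tree edge of length $D_s$, since otherwise joining $s$ to a nearest neighbor and deleting the other edge at $s$ on the resulting cycle would shorten the tree. So each $s$ has a nearest neighbor of the opposite color.

One color class $T$ has $\sum_{s\in T}q_s\ge t$, and in particular $|T|\ge t$. Give each $s$ the price $\pi_s=|\sigma^{-1}(s)|\,D_s^p$. Let $U$ consist of the $t$ cheapest members of $T$, and let $K=S\setminus U$. Then $|K|=k$ and

$$
\sum_i d(\sigma(i),K)^p
\overset{\text{(a)}}=\sum_{s\in U}\pi_s
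\overset{\text{(b)}}\le\sum_{s\in T}q_s\pi_s
=c^p\sum_{s\in T}|\sigma^{-1}(s)|\,r_s^p
\overset{\text{(c)}}\le(cL)^p .
$$

Here (a) holds because $K$ contains the whole other color class. For (b), among weights in $[0,1]$ on $T$ with sum at least $t$, the total price is least when the $t$ cheapest members have weight $1$ and the rest have weight $0$. Step (c) uses $r_{\sigma(i)}\le r_i$.

Finally, $d(i,K)\le cr_i+d(\sigma(i),K)$ by (3.2). Taking $p$-norms over $i$ gives the bound $2cL$. □

**Theorem 3.2.** *For every $p\ge1$, the $k$-means$_p$ problem can be approximated in polynomial time within the factor $8\cdot2^{1/p}\le16$.*

*Proof.* Solve (3.1), which takes polynomial time [8], and let $L^p$ be its value. Apply Lemma 3.1 and assign each row to a nearest member of $K$. This clustering costs at most $2cL$.

Let $\mathcal I^*$ be an optimal clustering, and let $e_i$ be the distance from row $i$ to its optimal center. The averaging matrix $P$ of $\mathcal I^*$ is feasible for (3.1), its trace being the number of clusters. Also $d(i,j)\le e_i+e_j$ whenever $P_{ij}>0$. Minkowski's inequality therefore gives

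$$
L\le\Big(\sum_{i,j}P_{ij}e_i^p\Big)^{1/p}+\Big(\sum_{i,j}P_{ij}e_j^p\Big)^{1/p}=2\operatorname{cost}(\mathcal I^*).
$$

The approximation factor is thus at most $4c=8\cdot2^{1/p}$. □

*Remark on arithmetic.* Every step can be carried out on $p$th powers of distances, so for rational $A$ and integer $p$ the computation is exact. For nonintegral $p$ we have, like [1], treated these powers as available. Approximations suffice as well. Use symmetric rational numbers between $d(i,j)^p$ and $(\beta d(i,j))^p$, balls of radius $D_s/(2\beta)$, and a constant $c$ between $2^{1+1/p}\beta$ and $2^{1+1/p}\beta^2$ with $c^p$ rational. Then (3.3) still holds, and the other two uses of the triangle inequality for $d$ each lose a factor $\beta$. The ratio becomes $8\cdot2^{1/p}\beta^4$. As $p>1$, this is at most $16$ for a suitable constant $\beta>1$.

### 3.2 Constant-factor approximation

We now come to the main theorem.

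**Theorem 3.3** ([1, Theorem 3.6])**.** *For every $p\ge1$ and every $\alpha$-approximate subroutine, the output of Algorithm 1 satisfies $\operatorname{cost}(\mathcal I,\mathcal J)\le3\alpha\cdot\mathrm{OPT}$.*

*Proof.* By (2.1) we can write

$$
A=X+E=Y+F,\qquad X\in V_{\mathcal I},\quad Y\in W_{\mathcal J},\quad \|E\|_p,\|F\|_p\le\alpha\cdot\mathrm{OPT}.
$$

Let $P$ be the averaging matrix of $\mathcal I$. The matrix $PY$ is constant on blocks, because multiplying by $P$ equalizes the rows in each cluster and keeps equal columns equal. Since $PX=X$,

$$
A-PY=(A-PA)+P(A-Y)=E-PE+PF. \tag{3.4}
$$

By (2.2), each of the three terms on the right has norm at most $\alpha\cdot\mathrm{OPT}$. □

Taking the subroutine from Theorem 3.2 gives the absolute constant.

**Corollary 3.4.** *For every $p\ge1$, with $k$ and $\ell$ part of the input, $(k,\ell)$-co-clustering can be approximated in polynomial time within the factor $24\cdot2^{1/p}\le48$.*

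### 3.3 A tighter analysis for the Frobenius norm

For $p=2$ the same identity gives more.

**Theorem 3.5** ([1, Theorem 3.8])**.** *For $p=2$, the output of Algorithm 1 satisfies $\operatorname{cost}(\mathcal I,\mathcal J)\le\sqrt2\,\alpha\cdot\mathrm{OPT}$.*

*Proof.* Since $P=P^T=P^2$, the map $H\mapsto PH$ is an orthogonal projection. So (3.4) gives

$$
\|A-PY\|_2^2=\|E-PE\|_2^2+\|PF\|_2^2\le\|E\|_2^2+\|F\|_2^2\le2\alpha^2\,\mathrm{OPT}^2. \qquad\square
$$

Theorem 3.2 provides $\alpha=8\sqrt2$ for $p=2$. For fixed $k$ and $\varepsilon>0$, Kumar, Sabharwal, and Sen [9] give a randomized polynomial-time $(1+\varepsilon)$-approximation for Euclidean $k$-means in arbitrary dimension. These two subroutines recover Corollaries 3.10 and 3.9 of [1], the former with $16$ in place of $32$.

**Corollary 3.6.** *Under the Frobenius norm, $(k,\ell)$-co-clustering has a polynomial-time $16$-approximation. For fixed $k$, $\ell$, and $\varepsilon>0$, it has a randomized polynomial-time $(\sqrt2+\varepsilon)$-approximation.*

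## 4 Discussion and future work

The averaging matrix does three jobs in this proof. As a contraction it gives the factor $3$, and as an orthogonal projection it gives the factor $\sqrt2$. As a feasible point of (3.1), it compares the linear program directly with the optimum over unrestricted centers.

The proof of Theorem 3.3 uses nothing about the norm except that $P$ contracts it. Now $P$ is the mean of the permutation matrices that preserve each row cluster. The inequality

$$
\operatorname{cost}(\mathcal I,\mathcal J)\le2\operatorname{cost}(\mathcal I)+\operatorname{cost}(\mathcal J)
$$

therefore holds in every norm that is invariant under row permutations, including the maximum norm and the spectral norm.

We have not tried to optimize the constants. It would be interesting to determine the exact loss incurred by separating rows from columns, as a function of $p$. It would also be interesting to find an equally short proof of Theorem 3.2 that avoids linear programming.
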